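# Multiclass SVM against Binary Reductions: An Exact Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniely, Sabato and Shalev-Shwartz showed that Multiclass SVM (MSVM) can imitate every tree-based reduction from $k$ classes to halfspaces. We ask how well it imitates other reductions, and show that in the worst case trees account for all of its power. For every reduction, in high enough dimension, the worst-case accuracy of MSVM equals the value of a finite game in which a tree guesses the output of the reduction. Solving one such game shows that when every two classes are linearly separable, the accuracy MSVM can guarantee is exactly $s/k+2^{-s}$, where $s=\lfloor\log_2k\rfloor$. Against All Pairs voting, and against codes of large distance, it is $(1+o(1))/k$. Trees are the only reductions that MSVM imitates without loss once the dimension reaches $\log_2k$, and this threshold is optimal up to a constant factor. A polynomial loss already occurs for random segments in $\mathbb R^3$.

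## 1 Introduction

We consider the prediction of a label in $[k]=\{1,\ldots,k\}$ from an instance in $\mathbb R^d$. Linear methods for this task are of two kinds. MSVM gives each label an affine score and predicts the label of highest score. A reduction evaluates several halfspaces and decodes the resulting bits. Examples are One vs. All (OvA), All Pairs (AP), tree-based classifiers, and Error Correcting Output Codes (ECOC).

Daniely et al. (2012) compared these methods through their hypothesis classes. They proved that on every distribution the best MSVM predictor is at least as accurate as the best tree, although the two classes have the same sample complexity up to logarithmic factors. This suggests a question: *which reductions does MSVM dominate, and how much can it lose against the others?* A basic special case concerns data in which every two classes are separated by a hyperplane. Such data need not be separable by linear scores, but one might expect linear scores to classify a constant fraction of it.

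We obtain the following answers, stated formally in Section 3.

- Every reduction $L$ has a combinatorial *tree value* $\tau(L)$. On every distribution, MSVM retains a $\tau(L)$ fraction of the accuracy of $L$. In high dimension no larger fraction can be guaranteed.
- For $d\ge\log_2k$, MSVM dominates an everywhere-defined reduction if and only if the reduction is a tree. This fails for $d\le c\log k$.
- On pairwise separable data, the worst-case accuracy of MSVM is $5/6$ for three classes, $42.5\%$ for ten, and about $1.1\%$ for a thousand.
- On such data the accuracy can be as low as $k^{-1+\epsilon}$ in dimension $O(\log k)$, and $\tilde O(k^{-1/4})$ in dimension three. In the plane it is always $\Omega(1/\log^2k)$.

| Labels generated by | Worst-case accuracy of MSVM | Dimension |
|---|---|---|
| A tree | $1$ | any |
| OvA, with ties going to the smallest label | $2/3$ | any |
| Pairwise separable classes | $s/k+2^{-s}$, $s=\lfloor\log_2k\rfloor$ | $d\ge\binom k2$ |
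| AP with voting | $(1+o(1))/k$ | $d\ge\binom k2$ |
| A binary code of length $l$ and distance $\gg\log^3k$ | $(1+o(1))/k$ | $d\ge l$ |

*Table 1: Summary of the comparison. A constant predictor achieves $1/k$.*

### 1.1 Related work

The closest work is Daniely et al. (2012). Besides the theorem on trees, they show that AP strictly contains MSVM for large $k$, by comparing Natarajan dimensions. They also observe that random codes can produce non-convex regions, which MSVM cannot. They do not determine the size of either gap.

That pairwise separability is weaker than separability by linear scores is a textbook fact (Duda et al., 2001, Chapter 5). Geometrically, it reflects the difference between convex partitions and power diagrams (Aurenhammer, 1987; León and Ziegler, 2015). Guruganesh et al. (2021) separate nearest-neighbor partitions from general convex regions in an online model. Balcan et al. (2015) study label complexity when a linear output code fits the data, and Papageorgiou et al. (2026) analyze short codes on Gaussian clusters. We know of no earlier determination of the accuracy of MSVM under pairwise separability.

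Tverberg (1979) and Pach and Tardos (2000) study how many disjoint convex sets can be separated by straight cuts. Skew lines in $\mathbb R^3$ are the classical obstruction there. In our problem the cuts are replaced by an arbitrary power diagram, and a partly recovered class earns partial credit.

## 2 Definitions and Preliminaries

Throughout, $d,k\ge2$ and $\bar x=(x,1)$. The class of halfspaces $x\mapsto\operatorname{sign}\langle w,\bar x\rangle$ over $\mathbb R^d$, constants included, is denoted $\mathcal W$. For a distribution $\mathcal D$ over $\mathbb R^d\times[k]$, let
$$\operatorname{Acc}_{\mathcal D}(\mathcal H)=\sup_{h\in\mathcal H}\Pr_{(x,y)\sim\mathcal D}[h(x)=y].$$
This is one minus the approximation error. Following Daniely et al. (2012), $\mathcal H$ *essentially contains* $\mathcal H'$ if $\operatorname{Acc}_{\mathcal D}(\mathcal H)\ge\operatorname{Acc}_{\mathcal D}(\mathcal H')$ for all $\mathcal D$.

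**Multiclass SVM.** The class $\mathcal L$ consists of the maps $h_W(x)=\operatorname{argmax}_i(W\bar x)_i$ with $W\in\mathbb R^{k\times(d+1)}$. Every argmax breaks ties toward the smallest index. In particular, each region $h_W^{-1}(i)$ is convex.

**Reductions.** A *reduction* is a map $L:U\to[k]$ with $\emptyset\ne U\subseteq\{\pm1\}^l$. It is *total* if $U=\{\pm1\}^l$. The class $L(\mathcal W)$ consists of the predictors $x\mapsto L(h_1(x),\ldots,h_l(x))$ with $h_1,\ldots,h_l\in\mathcal W$. A bit vector outside $U$ counts as an error. A distribution is *$L$-realizable* if one of these predictors has error zero. The quantity we study is
$$\alpha_d(L)=\inf\{\operatorname{Acc}_{\mathcal D}(\mathcal L):\ \mathcal D\text{ is an }L\text{-realizable distribution over }\mathbb R^d\times[k]\}.$$
Padding instances with zeros shows that $\alpha_d(L)$ is non-increasing in $d$.

**Codes and pairwise separability.** A matrix $M\in\{-1,0,1\}^{k\times l}$ with rows $M_i$ defines the total reduction $\tilde M(u)=\operatorname{argmax}_i\langle M_i,u\rangle$. For AP there is one column for each pair $i<j$, with $-1$ in row $i$, $1$ in row $j$ and zeros elsewhere. A bit vector is then a tournament on $[k]$, and the label with the most wins is predicted.

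Let $\mathrm{PS}_k$ be the restriction of AP to tournaments in which some label wins all its games. A distribution is $\mathrm{PS}_k$-realizable exactly when it is *pairwise separable*: for every two classes, some halfspace distinguishes them almost surely.

**Trees.** A *decision tree* reads one bit at each internal node and outputs a label at each leaf. A *tree* is a total reduction computed by a decision tree whose leaves have distinct labels.

**Definition 2.1.** The *tree value* of $L:U\to[k]$ is
$$\tau(L)=\min_\mu\max_T\Pr_{u\sim\mu}[T(u)=L(u)]=\max_\nu\min_{u\in U}\Pr_{T\sim\nu}[T(u)=L(u)].$$
Here $T$ ranges over trees, $\mu$ over distributions on $U$, and $\nu$ over distributions on trees. The two expressions agree by the minimax theorem.

We use the following result. Trees with fewer than $k$ leaves are covered by adding unreachable leaves.

**Theorem 2.2** (Daniely et al., 2012, Theorem 3.5). *$\mathcal L$ essentially contains $T(\mathcal W)$ for every tree $T$.*

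## 3 Main Results

Section 3.1 treats arbitrary reductions, Section 3.2 evaluates the tree value, and Section 3.3 considers low dimensions.

### 3.1 General reductions

**Theorem 3.1.** *Let $L$ be a reduction on $l$ bits. For every $d$ and every distribution $\mathcal D$,*
$$\operatorname{Acc}_{\mathcal D}(\mathcal L)\ge\tau(L)\cdot\operatorname{Acc}_{\mathcal D}(L(\mathcal W)).$$
*If $d\ge l$, then $\alpha_d(L)=\tau(L)$.*

For exact containment a much smaller dimension suffices, however many bits $L$ reads. The next theorem is the converse of Theorem 2.2.

**Theorem 3.2.** *Let $L$ be total and let $d\ge\lfloor\log_2k\rfloor$. Then $\mathcal L$ essentially contains $L(\mathcal W)$ if and only if $L$ is a tree.*

The assumption on the dimension is tight up to a constant factor.

**Theorem 3.3.** *There is a constant $c>0$ for which the following holds. For every sufficiently large $k$ there is a total reduction $L$, not a tree, such that $\mathcal L$ essentially contains $L(\mathcal W)$ for all $d\le c\log_2k$.*

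**Note 3.4.** Daniely et al. (2012) also state that $\mathcal L$ essentially contains OvA. This needs a small correction. Their OvA predicts the first label whose bit is positive, and predicts label $1$ if there is none. If the default is changed to label $k$, the reduction is a tree and their statement holds.

With default $1$, however, $\alpha_d=\tau=2/3$. For the upper bound, take three collinear points whose first two bits are $(+,+)$, $(-,+)$, $(-,-)$ and whose other bits are negative. Their labels are $1,2,1$, so MSVM errs on at least one. For the lower bound, mix three trees uniformly: the scan with default $k$, the scan of bits $2,\ldots,k$ with default $1$, and the constant $1$. Every bit vector is decoded correctly by at least two of them.

### 3.2 Pairwise separable classes and codes

**Theorem 3.5.** *Let $s=\lfloor\log_2k\rfloor$. Then*
$$\tau(\mathrm{PS}_k)=\frac sk+\frac1{2^s}.$$
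*Hence $\operatorname{Acc}_{\mathcal D}(\mathcal L)\ge s/k+2^{-s}$ for every pairwise separable $\mathcal D$, and for $d\ge\binom k2$ no larger bound holds.*

If $M$ is a $\pm1$ code with distinct rows, then $\tilde M$ restricted to the codewords has tree value $1$. Indeed, one can repeatedly split the remaining rows along a column on which they disagree. The picture changes when the decoder has errors to correct.

**Theorem 3.6.** *Let the rows of $M\in\{-1,0,1\}^{k\times l}$ have equal norms, and suppose that $\Delta=\min_{i\ne j}\|M_i-M_j\|^2\ge24\ln k$. With $\theta=\sqrt{24\ln(k)/\Delta}$,*
$$\frac1k\le\tau(\tilde M)\le k^{-1+\log_2(1+\theta)}+k^{-2}.$$
*In particular, $\tau(\tilde M)=(1+o(1))/k$ whenever $\Delta/\ln^3k\to\infty$.*

For AP we have $\Delta=2k$. For a binary code, $\Delta$ is four times the Hamming distance of the code. A random code of length $\lceil\ln^4k\rceil$ therefore already puts MSVM at chance level, in dimension $\lceil\ln^4k\rceil$.

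### 3.3 Dependence on the dimension

**Theorem 3.7.** *For every $\epsilon>0$ there is $C>0$ such that $\alpha_d(\mathrm{PS}_k)\le Ck^{-1+\epsilon}$ whenever $d\ge C\ln k$.*

The distributions behind Theorems 3.1 and 3.7 have features of very different magnitudes. The next example uses no such device.

**Theorem 3.8.** *Let $d=2r+1\ge3$. Draw matrices $A_1,\ldots,A_k$ independently and uniformly from $[0,1]^{(r+1)\times(r+1)}$. Let $\mathcal D$ choose a uniform label $i$ and a uniform $z\in[0,1]^r$, and output the instance $(z,A_i\bar z)$. With probability at least $1-1/k$ over the matrices, $\mathcal D$ is pairwise separable and*
$$\operatorname{Acc}_{\mathcal D}(\mathcal L)\le C_d\left(\frac{\ln k}{k}\right)^{\frac12-\frac1{d+1}},$$
*where $C_d$ depends only on $d$.*

For $d=3$ the classes are random segments and the exponent is $1/4$. Known planar partition theorems show that three dimensions are necessary for polynomial decay.

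**Theorem 3.9.** $\alpha_2(\mathrm{PS}_k)=\Omega(1/\ln^2k)$.

We do not determine the optimal rate in any fixed dimension.

## 4 Proof Techniques

The proofs appear in the appendix. Here we describe the three main ideas.

The proof of Theorem 2.2 turns a tree into linear scores by giving its levels widely separated weights. For Theorem 3.1 we reverse the roles and give the *features* widely separated random scales. Whatever $W$ is, the competition within any set of labels is then dominated by one feature. The two signs of that feature leave disjoint sets of candidates, so $h_W$ acts as a tree. Separating scales to make a numerical rule combinatorial is a familiar device; compare Moran et al. (1985).

The lower bound in Theorem 3.5 uses an elimination tournament, as do Platt et al. (1999) and Beygelzimer et al. (2009). Unfolding an ordinary tournament into a decision tree repeats labels, so Theorem 2.2 does not apply to it. We instead introduce a new random challenger at every node. Each full level then adds exactly $1/k$ to the success probability, and a coupling shows that no tree gains more per query.

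For Theorem 3.8 we study the convex function $\max_i(W\bar x)_i$. The sublevel sets of its second differences are a version of the regions of Macbeath (1952), and they have the engulfing property of Ewald et al. (1970). It follows that if many classes are partly recovered, then the recovered parts of several of them lie in one convex set of small volume. Random flats do not cluster in this way.

## 5 Implications

Success on all pairwise problems is weak evidence that linear scores suit a data set. With a thousand classes, every pair can be perfectly separable while every linear score matrix errs on almost $99\%$ of the data. Since this concerns the hypothesis class, it also applies to multinomial logistic regression and to learned trees of halfspaces, regardless of the training algorithm.

The argument of Daniely et al. (2012) for preferring MSVM to trees extends to no other total reduction once $d\ge\log_2k$. They also show that a large code distance increases the estimation error. Theorem 3.6 shows something that this cost buys: such a code expresses labelings on which MSVM is asymptotically no better than guessing.

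These are worst-case statements without a margin assumption. It would be interesting to determine the corresponding values when the binary classifiers have large margins.

## Appendix A: Proofs

### A.1 Notation and tools

The vector $u$ with bit $a$ flipped is written $u\oplus a$. The volume of $E\subseteq\mathbb R^d$ is $|E|$. To *prune* a leaf of a decision tree is to delete it and replace its parent by its sibling. An input that reached another leaf still reaches that leaf after pruning. By pruning unreachable leaves, we may assume that no bit is read twice on a path.

We use the following published facts.

**(F1)** A list of $n\ge N$ real polynomials of degree at most $D$ in $N$ variables has at most $(8eDn/N)^N$ sign patterns, zeros allowed (Warren, 1968; Pollack and Roy, 1993).

**(F2)** A family of sets defined by one first-order formula over the real field, with real parameters, has finite VC dimension (see Goldberg and Jerrum, 1995). Consider a family of VC dimension $v\ge1$ and an i.i.d. sample of size $k$. With probability at least $1-1/k$, every member $R$ contains at most $2k\Pr[R]+O(v\ln k)$ sample points (see Boucheron et al., 2005, Section 5).

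**(F3)** A bounded convex set of positive volume contains a closed ellipsoid and is contained in an ellipsoid, both of the same volume as the set up to a factor depending only on the dimension (John's theorem).

**(F4)** Any $m\ge3$ disjoint compact convex sets in the plane lie in $m$ convex polygons with disjoint interiors and at most $6m-9$ sides in total (Edelsbrunner et al., 1990). For $n$ non-crossing segments, the plane can be cut recursively by lines into $O(n\log n)$ cells whose interiors avoid the segments (Paterson and Yao, 1990).

### A.2 Linear scores on separated scales

**Lemma A.1.** *Let $\ln\rho_1,\ldots,\ln\rho_l$ be independent and uniform on $[0,K]$. For every $W\in\mathbb R^{k\times(l+1)}$, with probability at least $1-2^kl(l+1)\ln(3l)/K$, the map $u\mapsto h_W(\rho_1u_1,\ldots,\rho_lu_l)$ on $\{\pm1\}^l$ is a tree.*

*Proof.* Index the bias column of $W$ by $0$, and put $\rho_0=u_0=1$. The score of label $i$ is $\sum_{a=0}^l\rho_aW_{ia}u_a$. For nonempty $S\subseteq[k]$, let
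$$D_a(S)=\rho_a\Big(\max_{i\in S}W_{ia}-\min_{i\in S}W_{ia}\Big).$$
If $a\ne b$ and $D_a(S),D_b(S)$ are nonzero, the logarithm of their ratio has density at most $1/K$. By a union bound, with the stated probability no such ratio lies in $[1/(3l),3l]$. Fix such a $\rho$.

Let $g_S(u)$ be the label of highest score in $S$. We show by induction on $|S|$ that $g_S$ is a tree with labels in $S$. If all $D_a(S)$ vanish, then $g_S$ is constant. Otherwise, let $a$ maximize $D_a(S)$. Then
$$D_a(S)>2\sum_{b\ne a}D_b(S).\tag{1}$$
Let $S^+$ consist of the $i\in S$ for which $W_{ia}$ is at least the midpoint of the range of $(W_{ja})_{j\in S}$, and let $S^-=S\setminus S^+$. Both sets are nonempty.

Suppose that $u_a=1$. In the term of index $a$, each label of $S^-$ trails the label maximizing $W_{ja}$ by at least $D_a(S)/2$. By (1), the other terms cannot close this gap. Hence $g_S(u)=g_{S^+}(u)$. Symmetrically, $g_S(u)=g_{S^-}(u)$ when $u_a=-1$.

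If $a=0$, this gives $g_S=g_{S^+}$. Otherwise $g_S$ is computed by reading $u_a$ and continuing with one of two trees whose label sets are disjoint. ∎

*Proof of Theorem 3.1.* Let $\nu$ be optimal in Definition 2.1, and fix halfspaces $h=(h_1,\ldots,h_l)$. Whenever $L(h(x))=y$, we have $\Pr_{T\sim\nu}[T(h(x))=y]\ge\tau(L)$. Hence some $T\circ h$ has accuracy at least $\tau(L)$ times that of $L\circ h$. Theorem 2.2 gives the inequality, and with it $\alpha_d(L)\ge\tau(L)$.

For the converse it suffices to take $d=l$. Let $\mu$ be optimal in Definition 2.1. Draw $u\sim\mu$ and, independently, $\rho$ as in Lemma A.1. Output $x=(\rho_1u_1,\ldots,\rho_lu_l)$ and $y=L(u)$. The signs of the coordinates show that this distribution is $L$-realizable.

Fix $W$ and condition on $\rho$. If the conclusion of Lemma A.1 holds, the conditional accuracy of $h_W$ is at most $\tau(L)$. So every $W$ has accuracy at most $\tau(L)+2^kl(l+1)\ln(3l)/K$. Let $K\to\infty$. ∎

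### A.3 Exact containment

*Proof of Theorem 3.2.* One direction is Theorem 2.2. For the other, suppose that $\mathcal L$ essentially contains $L(\mathcal W)$. Since $\mathcal W$ includes the constants, the same holds for every reduction obtained by fixing bits of $L$.

Call a bit *splitting* if no label occurs with both of its values. By induction on $l$, it suffices to show that a non-constant $L$ has a splitting bit. Assume that it has none.

*Step 1: every nonempty $L^{-1}(i)$ is a subcube.* Suppose that $L(u)=L(v)=i$ and $u_a\ne v_a$. Along the sequence $u,\ u\oplus a,\ v$, each bit changes at most once. Thus halfspaces realize these vectors on three consecutive collinear points. The uniform distribution on these points, labeled by $L$, is $L$-realizable, so some $h_W$ fits all three. Convexity of its regions gives $L(u\oplus a)=i$. Therefore $L^{-1}(i)$ is closed under flipping any bit that is not constant on it.

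*Step 2: choosing the halfspaces.* For each label in the range of $L$, let $O_i\subseteq\mathbb R^l$ be the open cone in which the bits fixed by $L^{-1}(i)$ have their prescribed strict signs. Some subcube covers at least a $1/k$ fraction of the cube. Say that it is $L^{-1}(1)$ and that it fixes bits $1,\ldots,w$. Then $1\le w\le\lfloor\log_2k\rfloor\le d$.

Choose $p_0\in O_1$ whose coordinates beyond $w$ are all zero. Each bit $a\le w$ is free in some subcube, because it is not splitting. Choose a point $p_a$ in the corresponding cone with $a$-th coordinate zero. There is an affine map $B=(B_1,\ldots,B_l):\mathbb R^d\to\mathbb R^l$ whose image contains $p_0,\ldots,p_w$. Write $P_i=B^{-1}(O_i)$. Then $P_1\ne\emptyset$, and each $B_a$ has a zero in some $P_i$.

Perturb each $B_a$ slightly, keeping that zero, so that it is non-constant. Now $P_1\neq\emptyset$, and each $B_a$ takes both signs on some $P_i$. These conditions are open. After a further perturbation we may therefore also assume that the hyperplanes $H_a=\{B_a=0\}$ are pairwise non-parallel and that no three share a flat of codimension two.

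Each $H_a$ meets some open convex set $P_i$, and each chamber of the arrangement lies in some $P_i$. Since $P_1$ lies on one side of $H_1$, the set $I=\{i:P_i\ne\emptyset\}$ has at least two elements.

*Step 3: passing to a limit.* Label a standard Gaussian $x$ by $L(\operatorname{sign}B(x))$. By assumption, there is a sequence of MSVM predictors whose errors tend to zero. Their scores for the labels in $I$ are eventually not all identical. Subtract the average of these scores and rescale their joint coefficient vector to norm one. A subsequence converges to affine functions $(f_i)_{i\in I}$ that are not all identical.

On $P_i$ we have $f_i\ge f_j$ for all $j\in I$, since otherwise a fixed ball would eventually be misclassified. Thus $F=\max_{i\in I}f_i$ equals $f_i$ on $P_i$. In particular, $F$ is affine on every chamber but is not affine on $\mathbb R^d$.

*Step 4: a contradiction.* Consider a facet of the arrangement lying in $H_a$. By continuity, the gradient of $F$ jumps across it by a multiple of $\nabla B_a$. Two adjacent facets in $H_a$ are separated by exactly one other hyperplane $H_b$. The four jumps around their common face sum to zero, and $\nabla B_a,\nabla B_b$ are linearly independent. So the two multiples of $\nabla B_a$ agree.

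The jump is therefore constant along $H_a$. It is zero where $H_a$ meets some $P_i$, so it is zero everywhere. This holds for every $a$, so $F$ is affine, contradicting Step 3. ∎

*Proof of Theorem 3.3.* Let $l=\lfloor\log_2k\rfloor$ and $m=\lceil l/4\rceil$. Draw $v^1,\ldots,v^l\in\{\pm1\}^l$ uniformly and independently. By Hoeffding's inequality, all their pairwise Hamming distances exceed $l/4$ with probability $1-o(1)$.

We next count as in Alon et al. (1985). Let $\gamma>0$ be a small constant and $d=\lfloor\gamma l/3\rfloor$. The values of $l$ halfspaces on $m$ points are determined by the signs of $ml$ quadratic polynomials in at most $\lfloor\gamma l^2\rfloor$ variables. By (F1), for large $l$ there are at most $(100/\gamma)^{\gamma l^2}\le2^{l^2/8}$ resulting matrices. So the probability that some $m$ of the vectors $v^a$ are realized by one choice of halfspaces is at most $2^l2^{l^2/8}2^{-ml}=o(1)$. Fix vectors with large distances for which this does not happen. It then does not happen in smaller dimensions either.

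The $l$ pairs $\{v^a,v^a\oplus a\}$ are disjoint. Let $L$ give each pair its own label, and each remaining vertex of the cube its own label. Then $L$ is non-constant and has no splitting bit, so it is not a tree.

Fix halfspaces in dimension at most $d$, and let $V$ be the set of bit vectors they realize. The set $J=\{a:v^a\in V\}$ has fewer than $l/4$ elements. Build a decision tree that first reads all bits outside $J$. By the distance condition, each resulting subcube contains at most one $v^a$ with $a\in J$. If it contains one, read all remaining bits except $a$. Otherwise, read all remaining bits.

Two vectors of $V$ reach the same leaf exactly when they have the same label. After pruning the leaves that miss $V$, we obtain a tree that agrees with $L$ on $V$. Theorem 2.2 completes the proof. ∎

### A.4 Tournaments and codes

For a tournament $u$, let $u^{(i)}$ be obtained by making $i$ win all its games. Let $\mu_i$ be the law of $u^{(i)}$ for uniform $u$. Define
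$$G(n)=\lfloor\log_2n\rfloor+n2^{-\lfloor\log_2n\rfloor}.$$
This function is increasing, and $G(n)\le1+\log_2n$.

**Lemma A.2.** *A decision tree $T$ on tournaments with at most $n$ leaves satisfies $\sum_i\Pr_{u\sim\mu_i}[T(u)=i]\le G(n)$, even if its labels repeat.*

*Proof.* Let $D(u)$ be the length of the path of $u$. At most $D(u)$ labels lose a game read on this path. For every other label $i$, the input $u^{(i)}$ follows the same path, so $T(u^{(i)})=T(u)$. Therefore
$$\#\{i:T(u^{(i)})=i\}\le1+D(u).$$
For uniform $u$, the expectation of $D(u)$ is the sum of $2^{-\operatorname{depth}(v)}$ over the internal nodes $v$. There are at most $n-1$ of these, and at most $2^t$ of depth $t$. With $s=\lfloor\log_2n\rfloor$, the sum is thus at most $s+(n-2^s)2^{-s}=G(n)-1$. ∎

*Proof of Theorem 3.5.* Lemma A.2, applied with $\mu=\frac1k\sum_i\mu_i$, gives $\tau(\mathrm{PS}_k)\le G(k)/k=s/k+2^{-s}$.

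For the lower bound we construct a random tree. Start with the complete binary tree of depth $s$, and split a uniformly random set of $k-2^s$ of its leaves. There are now $k-1$ internal nodes. By an independent uniform bijection, make one label the *holder* at the root, and assign the others to the internal nodes as *challengers*.

Each internal node reads the game between its holder and its challenger. The computation moves left if the holder wins and right otherwise, and the winner is the holder at that child. A leaf outputs its holder. Every label occupies exactly one leaf: the initial holder occupies the leftmost leaf, and the challenger at $v$ occupies the leftmost leaf of the right subtree of $v$.

Fix a tournament $u$ in which $i$ wins all its games. The output is $i$ if $i$ is the initial holder or is the challenger at a visited node. Identify the nodes of depth $t$ with words in $\{\text{left},\text{right}\}^t$. Let $\pi(v)$ be the probability that $v$ is visited, given that $v$ is internal and has challenger $i$.

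Under this conditioning, the initial holder and the $t$ challengers above $v$ form a uniform sequence of distinct labels in $[k]\setminus\{i\}$. Its law does not depend on $v$. Playing out such a sequence under $u$ produces one word, and $v$ is visited exactly when that word is $v$. Hence $\sum_v\pi(v)=1$, where the sum is over all words of length $t$.

Nodes of depth less than $s$ are always internal, and each node of depth $s$ is internal with probability $(k-2^s)/2^s$. The success probability is therefore
$$\frac1k\Big(1+s+\frac{k-2^s}{2^s}\Big)=\frac sk+\frac1{2^s}.$$
The remaining claims follow from Theorem 3.1. ∎

*Proof of Theorem 3.6.* A uniformly random constant tree gives the lower bound. For the upper bound, draw $i$ uniformly, and then draw independent bits with $\mathbb Eu_a=\theta M_{ia}$. Since the rows have equal norms,
$$\mathbb E\langle M_i-M_j,u\rangle=\tfrac\theta2\|M_i-M_j\|^2.$$
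By Hoeffding's inequality, for $j\ne i$ this inner product is non-positive with probability at most $e^{-\theta^2\Delta/8}=k^{-3}$. Thus $\tilde M(u)\ne i$ with probability at most $k^{-2}$.

Let $\lambda=\log_2(1+\theta)\in(0,1]$. Given $i$, a leaf of depth $D$ is reached with probability at most $((1+\theta)/2)^D=(2^{-D})^{1-\lambda}$. A tree has at most $k$ leaves, and their depths satisfy $\sum_v2^{-D_v}=1$. By concavity,
$$\Pr[T(u)=i]\le\frac1k\sum_v(2^{-D_v})^{1-\lambda}\le k^{\lambda-1}.$$
Adding the two estimates proves the bound. ∎

*Proof of Theorem 3.7.* Choose $p>1$ with $1-1/p\le\epsilon/2$, and put
$$S=\sum_{n\ge1}\Big(\frac{1+\log_2n}{n}\Big)^p<\infty.$$
Choose an integer $b\ge2$ with $S\le b^{\epsilon/2}$. We may assume that $k\ge b$.

First consider tournaments on $[b]$. For a subcube $Q$, let $m(Q)=\max_i\mu_i(Q)$. Let $\Psi(Q)$ be the maximum of $\sum_{Q'}m(Q')^p$ over the partitions of $Q$ into the leaves $Q'$ of a decision tree. Then $\Psi(Q)\ge m(Q)^p$. Also, $\Psi(Q)\ge\Psi(Q^-)+\Psi(Q^+)$ whenever one bit divides $Q$ into $Q^-$ and $Q^+$.

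In any decision tree on the whole cube, keep the $n$ leaves with the largest values of $m$. Label each by a maximizing $i$, and prune the rest. By Lemma A.2, these $n$ values sum to at most $1+\log_2n$. The $n$-th largest value is thus at most $(1+\log_2n)/n$, and so $\Psi\le S$ for the whole cube.

Now let $q=\lfloor\log_bk\rfloor$, and identify $[b]^q$ with a subset of $[k]$. Let $L$ apply $\mathrm{PS}_b$ to each of $q$ tournaments and output the tuple of winners. Choose a uniform label $(i_1,\ldots,i_q)$, and draw the input from $\mu_{i_1}\times\cdots\times\mu_{i_q}$.

Each node of a tree corresponds to a product of subcubes $Q_1\times\cdots\times Q_q$. The value of $\prod_t\Psi(Q_t)$ at a node is at least the sum of its values at the two children. Consequently $\sum_{\text{leaves}}\prod_tm(Q_t)^p\le S^q$. There are at most $k$ leaves, so Hölder's inequality gives
$$\tau(L)\le b^{-q}k^{1-1/p}S^{q/p}\le bk^{-1+\epsilon}.$$

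Every $L$-realizable distribution is pairwise separable. Indeed, two labels that differ in position $t$ are separated by one game of the $t$-th tournament, and unused labels are handled by constant halfspaces. Apply Theorem 3.1 with $l=q\binom b2=O(\ln k)$. ∎

### A.5 Fixed dimension

In this section $c,C>0$ depend only on $d$ and may change from line to line.

**Lemma A.3.** *Let $f_1,\ldots,f_k$ be affine functions on $\mathbb R^d$, and let $2\le m\le n\le k$. For $i\le n$, let $\sigma_i\subseteq[0,d]^d$ be a nonempty, centrally symmetric, compact convex set on which $f_i>f_j$ for all $j\ne i$. Then some ellipsoid of volume at most $Cm/n$ contains $m$ of the sets $\sigma_i$.*

*Proof.* Let $Q=[-2d,3d]^d$. Set $F=\max_jf_j$ on $Q$ and $F=+\infty$ elsewhere. For $x\in Q$ and $t\ge0$, define
$$\psi_x(v)=F(x+v)+F(x-v)-2F(x),\qquad N(x,t)=\{v:\psi_x(v)\le t\}.$$
The function $\psi_x$ is convex and even, and it vanishes at $0$. So $N(x,t)$ is symmetric and convex, and $x+N(x,t)\subseteq Q$. We claim that
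$$y\in x+\tfrac12N(x,t)\quad\Longrightarrow\quad N(x,t)\subseteq3N(y,t)\ \text{ and }\ N(y,t)\subseteq3N(x,t).\tag{2}$$

To prove this, translate so that $x=0$, and subtract an affine function so that $F\ge0$ and $F(0)=0$. Then $F(\pm2y)\le t$ and $F(y)\le t/2$. If $v\in N(0,t)$, convexity gives
$$\psi_y(v/2)\le F(2y)+\tfrac12\big(F(v)+F(-v)\big)\le\tfrac32t,$$
and hence $\psi_y(v/3)\le t$. If $v\in N(y,t)$, then $F(y+v)+F(y-v)\le2t$. Writing $\pm\frac23v=\frac23(y\pm v)+\frac13(-2y)$ gives $\psi_0(2v/3)\le2t$, and hence $\psi_0(v/3)\le t$. This proves (2).

Let $x_i$ be the center of $\sigma_i$. Let $t_i$ be the $m$-th smallest of the $n$ finite numbers $\psi_{x_i}(2(x_j-x_i))$, $j\le n$. The convex function $F-f_i$ is non-negative and vanishes at $x_i$. So for $j\ne i$, the corresponding number is at least $2(F(x_j)-f_i(x_j))>0$, and therefore $t_i>0$.

Put $N_i=N(x_i,t_i)$. By the choice of $t_i$, the set $x_i+\frac12N_i$ contains at least $m$ centers. The set $x_i+\frac14N_i$ contains fewer than $m$, because $\psi_{x_i}(4v)\le t_i$ implies $\psi_{x_i}(2v)\le t_i/2$.

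We next show that each point $y$ lies in fewer than $m$ of the sets $x_j+\frac1{40}N_j$. Among the indices of the sets containing $y$, let $i$ maximize $t_i$. For any such index $j$, (2) gives
$$N_j\subseteq3N(y,t_j)\subseteq3N(y,t_i)\subseteq9N_i.$$
Thus $x_j-x_i\in\frac1{40}(N_j+N_i)\subseteq\frac14N_i$, which is possible for fewer than $m$ indices $j$.

Integrating over $Q$, we find an $i$ with $|N_i|\le40^dm|Q|/n$. For each center $x_j\in x_i+\frac12N_i$, the function $F$ is affine on $\sigma_j$. Hence, by (2),
$$\sigma_j-x_j\subseteq N(x_j,0)\subseteq N(x_j,t_i)\subseteq3N_i.$$
So $x_i+4N_i$ contains at least $m$ of the sets $\sigma_j$. Apply (F3). ∎

Write $\phi_A(z)=(z,A\bar z)$. For an ellipsoid $E\subseteq\mathbb R^{2r+1}$ and $\beta>0$, let $R(E,\beta)$ be the set of matrices $A$ for which $\phi_A$ maps some simplex in $[0,1]^r$ of volume at least $\beta$ into $E$.

**Lemma A.4.** *There is $C_0=C_0(d)\ge2$ such that, with probability at least $1-1/k$, for all $E$ and $\beta$,*
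$$\#\{i:A_i\in R(E,\beta)\}\le C_0k\big(|E|/\beta^2\big)^{r+1}+C_0\ln k.$$

*Proof.* The sets $R(E,\beta)$ are defined by one first-order formula. By (F2), it suffices to show that $\Pr[A\in R(E,\beta)]\le C(|E|/\beta^2)^{r+1}$.

For $z_0,\ldots,z_r\in[0,1]^r$, let $Z$ be the matrix with columns $\bar z_0,\ldots,\bar z_r$. Define
$$J(A)=\int|\det Z|^{r+1}\prod_{t=0}^r\mathbf 1[\phi_A(z_t)\in E]\;dz_0\cdots dz_r.$$
For invertible $Z$, the random matrix $AZ$ has density at most $|\det Z|^{-(r+1)}$. The expectation of the integrand is thus at most the product of the volumes of the fibers of $E$ over $z_0,\ldots,z_r$. By Fubini's theorem, $\mathbb EJ(A)\le|E|^{r+1}$.

If $A\in R(E,\beta)$, restrict every $z_t$ to the witnessing simplex, and map that simplex affinely to the standard one. The Jacobians contribute at least $c\beta^{r+1}$, and so does the determinant factor. Hence $J(A)\ge c\beta^{2r+2}$, and Markov's inequality gives the bound. ∎

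*Proof of Theorem 3.8.* Almost surely every $A_i-A_j$ with $i\ne j$ is invertible. Since $\bar z\ne0$, the supports of the classes are then disjoint compact convex subsets of $[0,d]^d$, so they are pairwise separable. Assume also the conclusion of Lemma A.4. Put $m=\lceil2C_0\ln k\rceil$. We may suppose that $m\le k$, since otherwise the bound is trivial for large $C_d$.

Fix scores $f_1,\ldots,f_k$. Let $a_i$ be the volume of the convex set of those $z\in[0,1]^r$ for which $f_i$ is the strictly highest score at $\phi_{A_i}(z)$. It suffices to bound $\frac1k\sum_ia_i$ uniformly over the scores. Indeed, at each point, replacing $f_i$ by $f_i-\eta i$ makes the predicted label a strict winner for all small $\eta>0$, and Fatou's lemma applies.

For $\beta\in(0,1]$, let $n=n(\beta)=\#\{i:a_i>\beta\}$, and suppose that $n\ge m$. By (F3), each of the $n$ corresponding convex sets contains a closed ellipsoid of volume at least $c\beta$. Apply Lemma A.3 to the images of these ellipsoids under the maps $\phi_{A_i}$. We obtain an ellipsoid $E$ with $|E|\le Cm/n$ such that at least $m$ of the matrices lie in $R(E,c\beta)$. By Lemma A.4,
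$$\frac m2\le Ck\Big(\frac m{n\beta^2}\Big)^{r+1}.$$
Rearranging gives $n(\beta)\le\Gamma/\beta^2$, where $\Gamma=Cm(k/m)^{1/(r+1)}$. For $C\ge1$ this also holds when $n(\beta)<m$. Finally,
$$\frac1k\sum_ia_i=\frac1k\int_0^1n(\beta)\,d\beta\le\int_0^\infty\min\Big\{1,\frac\Gamma{k\beta^2}\Big\}\,d\beta=2\sqrt{\Gamma/k}\le C\Big(\frac mk\Big)^{\frac r{2r+2}},$$
and $\frac r{2r+2}=\frac12-\frac1{d+1}$. ∎

*Proof of Theorem 3.9.* Order the class probabilities as $p_1\ge\cdots\ge p_k$. Since they sum to one, some $m$ satisfies $mp_m\ge1/(1+\ln k)$. If $m\le2$, a constant predictor suffices.

Otherwise, consider the regions in which the individual labels win all their games. They are convex and disjoint. For each $i\le m$, choose a compact convex subset $K_i$ of the $i$-th region carrying at least half of class $i$. Apply the first part of (F4) to small disjoint neighborhoods of these sets, and shrink the polygons slightly. This gives disjoint polygons, with $O(m)$ sides in total, containing the sets $K_i$ in their interiors.

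By the second part of (F4), there is a decision tree of halfspaces with $N=O(m\ln m)$ cells whose interiors avoid all the sides. The closure of each cell meets at most one $K_i$. If $K_i$ meets $n_i$ of these closures, then $\sum_in_i\le N$.

For each $i\le m$, keep the leaf that receives the most mass from $K_i$ and label it $i$. Prune the other leaves. The result is a tree of accuracy at least
$$\frac{p_m}2\sum_{i\le m}\frac1{n_i}\ge\frac{p_mm^2}{2N}=\Omega(1/\ln^2k).$$
Theorem 2.2 completes the proof. ∎
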